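# Lower Order Calmness and Exact Penalization of Weighted Sums for Bounded Convex Vector Set-Valued Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider convex vector set-valued optimization problems with a bounded domain, a bounded objective map and an objective space of finite dimension $m\ge2$, ordered by a closed convex cone with nonempty interior. For a convex penalty term $\sigma$, it is known that $\sigma$-calmness at a weakly efficient point yields an exact penalty for some weighted sum of the objectives. We show that this implication holds for all such problems if and only if $\liminf_{t\downarrow0}\sigma(t)/t<+\infty$. In particular, it fails for every lower order penalty. For each $\sigma$, however, it holds outside a set of zero $(m-1)$-dimensional measure. For $0<\beta<\alpha<1$, the points at which the problem is calm of order $\alpha$ while no weighted sum has an exact penalty of order $\beta$ form a set of Hausdorff dimension at most
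$$m-2+\frac{\beta(1-\alpha)}{2\alpha-\beta-\alpha\beta}.$$
This bound is attained whenever the ordering cone is pointed.

**Key words:** *convex vector set-valued optimization, calmness, lower order exact penalization, linear scalarization, Hausdorff dimension*

**Mathematics Subject Classification:** *90C29, 90C46, 28A78*

## 1 Introduction

An exact penalty replaces a constrained problem by a single unconstrained one, and calmness is the stability property that makes this possible (see [1]). When constraint qualifications fail, a penalty proportional to the constraint violation $t$ need not be exact, even for a convex problem. One then turns to lower order terms such as $t^\alpha$, $0<\alpha<1$ (see, e.g., [4, 10, 12]). The equivalence between calmness and exact penalization has been obtained for vector problems in [9, 16] and for scalar set-valued problems in [7]. Huang [8] proved it for vector set-valued problems with a general nondecreasing term $\sigma(t)$. Approaches through error bounds and through nonlinear multipliers can be found in [15] and [6], respectively.

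Convex vector problems are commonly solved by weighted sums, which reach every weakly efficient point. One would like the passage to a weighted sum to preserve exactness of the penalty. The closest result that we know is [8, Theorem 5.11]: if the problem and $\sigma$ are both convex, then local $\sigma$-calmness at a weakly efficient solution pair is equivalent to exact penalization of some weighted sum. Convexity of $\sigma$ rules out all lower order penalties, and the separation argument of [8] does not apply without it. We know of no earlier result on whether the conclusion survives. Properties of weighted sums that hold for almost every weight are studied in [11], but they concern uniqueness of the objective vector.

This paper determines how far [8, Theorem 5.11] can be extended. For convex problems with a bounded domain, a bounded objective map and an objective space of finite dimension $m\ge2$, we prove the following.

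(a) The equivalence holds if $\liminf_{t\downarrow0}\sigma(t)/t<+\infty$. For every other $\sigma$ and every pointed ordering cone it can fail, even if the weighted sum may use any other penalty term prescribed in advance.

(b) For each $\sigma$, the equivalence holds at almost every weakly efficient point, in the sense of $(m-1)$-dimensional Hausdorff measure.

(c) For $0<\beta<\alpha<1$, the points that are calm of order $\alpha$ but have no exactly penalized weighted sum of order $\beta$ form a set of Hausdorff dimension at most
$$s(m,\alpha,\beta):=m-2+\frac{\beta(1-\alpha)}{2\alpha-\beta-\alpha\beta}.\tag{1.1}$$
For every pointed ordering cone, equality holds for a single-valued continuous problem on a cube, with one linear constraint, that is calm of order $\alpha$ at all its efficient points.

The proofs of (b) and of the upper bound in (c) move a set towards finitely many points by homotheties with disjoint images. This device is borrowed from optimal transport: see McCann's displacement interpolation [13] and the work of Caravenna and Daneri [2] on the faces of a convex function.

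Section 2 fixes the setting and expresses both kinds of exactness through one convex value function. Section 3 contains the two equivalence theorems. The dimension bound is proved in Section 4, and the examples showing sharpness are constructed in Section 5.

## 2 Problems, Definitions and the Value Function

This section introduces the problem and the two exactness properties to be compared.

Let $X$ and $Z$ be normed spaces, and let $Y$ be a normed space of finite dimension $m\ge2$. Let $D\subset Z$ and $C\subsetneq Y$ be closed convex cones, and let $e\in\operatorname{int}C$. We write $y_1\le_Cy_2$ if $y_2-y_1\in C$. For $X_1\subset X$ and set-valued maps $F:X_1\to2^Y$ and $G:X_1\to2^Z$, the problem is

$$(\mathrm{CVSO})\qquad C\text{-}\min\ F(x)\qquad\text{s.t.}\quad x\in X_1,\quad G(x)\cap-D\ne\emptyset .$$

Its feasible set is denoted by $X_0$. The following assumption is in force in Sections 2–4.

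**Assumption A.** The set $X_1$ is closed, convex and bounded, and $X_0\neq\emptyset$. The map $F$ has nonempty values and $F(X_1)$ is bounded. The map $G$ has nonempty compact values. For $x_1,x_2\in X_1$, $\theta\in[0,1]$ and $x=\theta x_1+(1-\theta)x_2$,
$$\theta F(x_1)+(1-\theta)F(x_2)\subset F(x)+C,\qquad \theta G(x_1)+(1-\theta)G(x_2)\subset G(x)+D.$$

This is the convexity assumption of [8] with boundedness added. The constraint violation
$$\rho(x):=d(G(x),-D)=\inf\{\|z\|:G(x)\cap(z-D)\ne\emptyset\}$$
is then convex on $X_1$ and vanishes exactly on $X_0$.

Put
$$\xi(y)=\min\{t:te-y\in C\},\qquad C^{*0}=\{\lambda\in Y^*:\lambda\ge0\text{ on }C,\ \lambda(e)=1\}.$$
We use the following standard facts (see [3]). The function $\xi$ is finite, sublinear and monotone for $\le_C$, and $\xi(y+te)=\xi(y)+t$. We have $\xi(y)\le0$ iff $y\in-C$, and $\xi(y)<0$ iff $y\in-\operatorname{int}C$. A linear functional $\lambda$ belongs to $C^{*0}$ iff $\lambda\le\xi$.

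A pair $(\bar x,\bar y)$ with $\bar x\in X_0$ and $\bar y\in F(\bar x)$ is a *weakly efficient solution pair* if $\xi(y-\bar y)\ge0$ for all $y\in F(X_0)$. The set of all such points $\bar y$ is denoted by $V$. A point $\bar y\in F(X_0)$ is *efficient* if $y-\bar y\notin-C\setminus\{0\}$ for all $y\in F(X_0)$.

Let $\Sigma$ be the class of nondecreasing upper semicontinuous functions $\sigma:\mathbb R_+\to\mathbb R_+$ that vanish exactly at $0$. Note that $\sigma(t)\to0$ as $t\downarrow0$.

**Definition 2.1.** Let $\sigma\in\Sigma$.

(i) $V(\sigma)$ is the set of $\bar y\in V$ for which there exists $r>0$ such that
$$\xi(y-\bar y)+r\sigma(\rho(x))\ge0,\qquad\forall x\in X_1,\ y\in F(x).\tag{2.1}$$

(ii) $V_{\rm lin}(\sigma)$ is the set of $\bar y\in V$ for which there exist $\lambda\in C^{*0}$ and $r>0$ such that
$$\lambda(y-\bar y)+r\sigma(\rho(x))\ge0,\qquad\forall x\in X_1,\ y\in F(x).\tag{2.2}$$

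**Remark 2.2.** Condition (2.1) says that $\bar y$ remains weakly efficient for the penalized map $F(x)+r\sigma(\rho(x))e$ on $X_1$. Condition (2.2) says that the weighted sum $\lambda\circ F$ is exactly penalized, with optimal value $\lambda(\bar y)$. Clearly $V_{\rm lin}(\sigma)\subset V(\sigma)$. Since $F(X_1)$ is bounded, both sets depend only on the values of $\sigma$ near $0$.

(CVSO) is *locally $\sigma$-calm* at a weakly efficient solution pair $(\bar x,\bar y)$ if there exists $M>0$ such that $\xi(y-\bar y)+M\sigma(\|z\|)\ge0$ whenever $z\ne0$ is near $0$, $x\in X_1$ is near $\bar x$, $G(x)\cap(z-D)\neq\emptyset$ and $y\in F(x)$. This is [8, Definition 2.2(i)], written with neighbourhoods instead of sequences. For $\sigma(t)=t^\alpha$ we speak of calmness of order $\alpha$.

The next lemma shows that local and global notions agree here. Its second part is essentially [8, Theorem 3.1].

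**Lemma 2.3.** *Let $(\bar x,\bar y)$ be a weakly efficient solution pair and $\sigma\in\Sigma$.*

(i) *If the inequality in (2.1) or (2.2) holds for all $x\in X_1$ in a neighbourhood $U$ of $\bar x$, then it holds on $X_1$ with a larger $r$.*

(ii) *(CVSO) is locally $\sigma$-calm at $(\bar x,\bar y)$ if and only if $\bar y\in V(\sigma)$.*

*Proof.* (i) Let $\eta$ stand for $\xi$ or $\lambda$. Choose $\theta\in(0,1]$ with $\bar x+\theta(X_1-\bar x)\subset U$. Given $x\in X_1$ and $y\in F(x)$, put $x'=\bar x+\theta(x-\bar x)$. Then $\rho(x')\le\rho(x)$, and some $y'\in F(x')$ satisfies $y'-\bar y\le_C\theta(y-\bar y)$. Hence
$$0\le\eta(y'-\bar y)+r\sigma(\rho(x'))\le\theta\eta(y-\bar y)+r\sigma(\rho(x)).$$

(ii) If $G(x)\cap(z-D)\ne\emptyset$, then $\rho(x)\le\|z\|$, so (2.1) implies calmness. Conversely, assume calmness and let $\|z\|$ approach $\rho(x)$. Upper semicontinuity of $\sigma$ gives $t_0>0$ such that (2.1) holds, with $r=M$, for $x$ near $\bar x$ with $0<\rho(x)<t_0$. It holds for $\rho(x)=0$ by weak efficiency, and for $\rho(x)\ge t_0$ after $r$ is enlarged. Now apply (i). □

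In this notation, [8, Theorem 5.11] states that $V(\sigma)=V_{\rm lin}(\sigma)$ when $\sigma$ is convex.

Put $n=m-1$. Choose a linear complement of $\mathbb Re$ in $Y$ and identify it with $\mathbb R^n$, so that each point of $Y$ is uniquely written as $u+ve$ with $u\in\mathbb R^n$ and $v\in\mathbb R$. We write $|u|$ for the Euclidean norm and $|A|$ for the Lebesgue measure of $A\subset\mathbb R^n$. Hausdorff measure and dimension are denoted by $\mathcal H^s$ and $\dim_H$.

Fix a closed cube $Q\subset\mathbb R^n$ with $F(X_1)\subset Q+\mathbb Re$. For $u\in\mathbb R^n$ and $t,R\ge0$, define
$$\Phi(u,t)=\inf\{\xi(y-u):x\in X_1,\ y\in F(x),\ \rho(x)\le t\},$$
$$\varphi(u)=\Phi(u,0),\qquad\psi_R(u)=\inf_{t\ge0}\,[\Phi(u,t)+Rt].$$
By Assumption A and the properties of $\xi$, the function $\Phi$ is finite and jointly convex. It is nonincreasing and bounded in $t$ for each $u$, and Lipschitz in $u$ uniformly in $t$. Consequently $\psi_R$ is a finite convex function with $\psi_R\le\varphi$, and the sets
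$$E_r(\sigma)=\{u\in Q:\varphi(u)-\Phi(u,t)\le r\sigma(t),\ \forall t>0\}$$
are compact. A *support* of a convex function at $u$ is an affine minorant that agrees with it at $u$.

**Lemma 2.4.** *Every $\bar y\in V$ has the form $\bar y=u+\varphi(u)e$ with $u\in Q$. For such a point and $\sigma\in\Sigma$:*

(i) *$\bar y\in V(\sigma)$ if and only if $u\in E_r(\sigma)$ for some positive integer $r$;*

(ii) *$\bar y\in V_{\rm lin}(\sigma)$ provided that some support $\ell$ of $\varphi$ at $u$ and some $r>0$ satisfy*
$$\ell(w)-\Phi(w,t)\le r\sigma(t)\quad\text{for all }w\in Q\text{ and all sufficiently small }t>0.\tag{2.3}$$

*Proof.* Write $\bar y=u+ve$. Then $u\in Q$ and
$$\Phi(u,t)-v=\inf\{\xi(y-\bar y):x\in X_1,\ y\in F(x),\ \rho(x)\le t\}.$$
For $t=0$ the right side is $0$, so $v=\varphi(u)$. The same identity and the monotonicity of $\sigma$ give (i).

For (ii), enlarge $r$ so that (2.3) holds for all $t\ge0$. Let $p$ be the gradient of $\ell$ and put $\lambda(w+ve)=v-\langle p,w\rangle$. Subadditivity of $\xi$ gives
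$$-\langle p,w\rangle\le\varphi(u-w)-\varphi(u)\le\xi(w),\qquad w\in\mathbb R^n.$$
Thus $\lambda\le\xi$, that is, $\lambda\in C^{*0}$. If $y=w+ve\in F(x)$, then $w\in Q$ and $v=\xi(y-w)\ge\Phi(w,\rho(x))$. Therefore $\lambda(y-\bar y)=v-\ell(w)\ge-r\sigma(\rho(x))$. □

## 3 Equivalence between Calmness and Exact Penalization of a Weighted Sum

We first replace convexity of $\sigma$ by a growth condition. We then show that no condition is needed at almost every point.

**Theorem 3.1.** *Let Assumption A hold and let $\sigma\in\Sigma$ satisfy $\kappa:=\liminf_{t\downarrow0}\sigma(t)/t<+\infty$. Then $V(\sigma)=V_{\rm lin}(\sigma)$.*

*Proof.* Let $\bar y=u+\varphi(u)e\in V(\sigma)$, with $u\in E_r(\sigma)$. By convexity, $(\varphi(u)-\Phi(u,t))/t$ is nonincreasing in $t>0$. It is therefore at most $r\kappa$ for every $t>0$, which means that $\psi_{r\kappa}(u)=\varphi(u)$. A support $\ell$ of $\psi_{r\kappa}$ at $u$ is then also a support of $\varphi$ at $u$, and $\ell(w)-\Phi(w,t)\le r\kappa t$ for all $w$ and $t$. Since $\kappa t\le2\sigma(t)$ for small $t$, Lemma 2.4(ii) applies. □

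**Theorem 3.2.** *Let Assumption A hold. For every $\sigma\in\Sigma$,*
$$\mathcal H^{m-1}\big(V(\sigma)\setminus V_{\rm lin}(\sigma)\big)=0 .$$

*Proof.* The function $\varphi$ is differentiable on a Borel set $\Omega$ of full measure, and $\nabla\varphi$ is continuous on $\Omega$ (see [14, Theorem 25.5]). For $u\in\Omega$, let $\ell_u$ be the unique support of $\varphi$ at $u$. Fix $r>0$ and put
$$A_r=\Big\{u\in E_r(\sigma)\cap\Omega:\ \sup_{w\in Q,\ t>0}\frac{\ell_u(w)-\Phi(w,t)}{\sigma(t)}=+\infty\Big\}.$$
The supremum is lower semicontinuous on $\Omega$, so $A_r$ is a Borel set. The map $u\mapsto u+\varphi(u)e$ is Lipschitz. By Lemma 2.4, it therefore suffices to show that $|K|=0$ for every nonempty compact $K\subset A_r$.

Fix $\theta\in(0,1)$. By compactness there are finitely many pairs $(w_i,t_i)\in Q\times(0,+\infty)$ such that each $u\in K$ satisfies
$$\ell_u(w_i)>c_i:=\Phi(w_i,t_i)+\frac r\theta\,\sigma(t_i)\tag{3.1}$$
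for at least one $i$. Let $i(u)$ be the least index maximizing $\langle\nabla\varphi(u),w_i\rangle-c_i$. It depends only on $\nabla\varphi(u)$. It also maximizes $\ell_u(w_i)-c_i$, so (3.1) holds for $i=i(u)$. Define
$$Tu=(1-\theta)u+\theta w_{i(u)},\qquad u\in K.$$

We claim that $T$ is injective. Suppose that $Tu=Tu'$, and let $p=\nabla\varphi(u)$ and $p'=\nabla\varphi(u')$. Then
$$(1-\theta)\langle p-p',u-u'\rangle+\theta\langle p-p',w_{i(u)}-w_{i(u')}\rangle=0 .$$
The second inner product is nonnegative by the choice of the indices. The first equals
$$[\varphi(u')-\ell_u(u')]+[\varphi(u)-\ell_{u'}(u)],$$
a sum of two nonnegative numbers. Hence $\varphi(u')=\ell_u(u')$, so $\ell_u$ is a support at $u'$. It follows that $p=p'$, then that $i(u)=i(u')$, and finally that $u=u'$.

On each Borel set $\{u\in K:i(u)=i\}$, the map $T$ is a homothety of ratio $1-\theta$. By injectivity, $|TK|=(1-\theta)^n|K|$.

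Next, for $u\in K$ and $i=i(u)$, convexity of $\Phi$ and (3.1) yield
$$\Phi(Tu,\theta t_i)\le(1-\theta)\varphi(u)+\theta\Phi(w_i,t_i)<\ell_u(Tu)-r\sigma(t_i)\le\varphi(Tu)-r\sigma(\theta t_i).$$
Thus $Tu\notin E_r(\sigma)$, and in particular $Tu\notin K$. Since $|Tu-u|\le\theta\operatorname{diam}Q$, we obtain
$$(1-\theta)^n|K|\le\big|\{w:0<d(w,K)\le\theta\operatorname{diam}Q\}\big|.$$
The right side tends to $0$ as $\theta\downarrow0$. Hence $|K|=0$. □

**Remark 3.3.** The null set in Theorem 3.2 is allowed to depend on $\sigma$. The theorem gives no information if $V$ itself is $\mathcal H^{m-1}$-null.

For $\bar y\in V$, let $\alpha(\bar y)$ be the supremum of the exponents $a\in(0,1]$ with $\bar y\in V(t^a)$, and put $\alpha(\bar y)=0$ if there is none. Define $\beta(\bar y)$ in the same way with $V_{\rm lin}(t^a)$. Both families of sets increase as $a$ decreases. Applying Theorem 3.2 to rational exponents gives the following.

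**Corollary 3.4.** *Under Assumption A, $\alpha(\bar y)=\beta(\bar y)$ for $\mathcal H^{m-1}$-almost every $\bar y\in V$.*

## 4 Hausdorff Dimension of the Exceptional Set

We now estimate the size of the set on which a prescribed loss of order occurs. For $0<\beta<\alpha<1$, put
$$\gamma=\frac{\beta(1-\alpha)}{\alpha(1-\beta)}\in(0,1).$$
The number in (1.1) can then be written as
$$s(m,\alpha,\beta)=n-1+\frac{\gamma}{2-\gamma}=n-\frac{1/\gamma-1}{1/\gamma-1/2}.\tag{4.1}$$

**Theorem 4.1.** *Let Assumption A hold and $0<\beta<\alpha<1$. Then*
$$\dim_H\big(V(t^\alpha)\setminus V_{\rm lin}(t^\beta)\big)\le s(m,\alpha,\beta).$$

The proof rests on two lemmas about convex functions.

**Lemma 4.2.** *Let $P\subset\mathbb R^n$ be a closed cube, $\psi:\mathbb R^n\to\mathbb R$ a convex function and $H>0$. Let $\ell_1,\dots,\ell_N$ be affine functions with $\max_P(\ell_i-\psi)\ge H$ for every $i$. Then $g=\max_i\ell_i-\psi$ satisfies*
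$$\big|\{u\in P:|g(u)|\le\eta\}\big|\le\frac{3n\eta}{H}\,|P|,\qquad\forall\eta>0.$$

*Proof.* We may assume that $\theta:=3\eta/H<1$. After discarding redundant functions, we may also assume that the gradients $p_i$ of the $\ell_i$ are distinct. The sets
$$P_i=\{u\in P:\ell_i(u)>\ell_j(u),\ \forall j\ne i\}$$
then cover $P$ up to a null set. Let $w_i$ maximize $\ell_i-\psi$ over $P$, and put $Tu=(1-\theta)u+\theta w_i\in P$ for $u\in P_i$.

The choice of the maximizers gives $\langle p_i-p_j,w_i-w_j\rangle\ge0$. For $u\in P_i$ and $u'\in P_j$ with $i\ne j$, we have $\langle p_i-p_j,u-u'\rangle>0$, and hence $Tu\neq Tu'$. Thus $T$ is injective and multiplies measure by $(1-\theta)^n$.

If $u\in P_i$ and $g(u)\ge-\eta$, concavity of $\ell_i-\psi$ gives
$$g(Tu)\ge(\ell_i-\psi)(Tu)\ge-(1-\theta)\eta+\theta H>\eta .$$
With all sets taken in $P$, it follows that $|\{g>\eta\}|\ge(1-\theta)^n|\{g\ge-\eta\}|$. Therefore
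$$|\{|g|\le\eta\}|\le\big(1-(1-\theta)^n\big)|P|\le n\theta|P|.\qquad\square$$

**Lemma 4.3.** *Let $\psi:\mathbb R^n\to\mathbb R$ be convex with $\psi\le\varphi$. Let $0<\varepsilon\le H\le1$ and $\delta=\varepsilon/\sqrt H$. Let $A$ be the set of $u\in Q$ such that $\varphi(u)-\psi(u)\le\varepsilon$ and some support $\ell$ of $\varphi$ at $u$ satisfies $\max_Q(\ell-\psi)\ge H$. Then $A$ can be covered by at most*
$$c\,\frac{\varepsilon}{H}\,\delta^{-n}$$
*balls of radius $2\delta$, where $c$ depends only on $n$, $Q$ and the Lipschitz constant $L$ of $\varphi$.*

*Proof.* In this proof, balls are closed balls of the $l_1$ norm; they are contained in the Euclidean balls of the same radius. The constants $c_1,c_2$ depend only on $n$, $Q$ and $L$.

Assume that $A\neq\emptyset$. Take a maximal family of pairwise disjoint balls $B_1,\dots,B_N$ of radius $\delta$ with centres $u_i\in A$. The concentric balls of radius $2\delta$ cover $A$. It suffices to bound $\sum_i|B_i|$ by a constant times $\varepsilon/H$.

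Since $\delta\le1$, all the $B_i$ lie in a fixed cube $P\supset Q$ with sides parallel to the axes. Let $\ell_i$ be a support at $u_i$ as in the definition of $A$. Call $B_i$ *flat* if $\varphi-\ell_i\le\varepsilon$ on $B_i$.

*Flat balls.* On a flat ball, $\psi\le\varphi\le\ell_i+\varepsilon$, while $\psi(u_i)\ge\ell_i(u_i)-\varepsilon$. For $u_i+h\in B_i$, convexity gives
$$\psi(u_i+h)\ge2\psi(u_i)-\psi(u_i-h)\ge\ell_i(u_i+h)-3\varepsilon .$$
So $g=\max_j\ell_j-\psi$ satisfies
$$-\varepsilon\le\ell_i-\psi\le g\le\varphi-\psi\le4\varepsilon\qquad\text{on }B_i.$$
By Lemma 4.2, the flat balls have total measure at most $c_1\varepsilon/H$.

*The other balls.* Let $b_1,\dots,b_n$ be the standard basis and put
$$S(u)=\sum_{j=1}^n\big[\varphi(u+2\delta b_j)+\varphi(u-2\delta b_j)-2\varphi(u)\big]\ge0 .$$
Let $u\in B_i$ and let $\ell$ be a support of $\varphi$ at $u$. The nonnegative convex function $\varphi-\ell$ is at most $S(u)$ at the points $u\pm2\delta b_j$. Their convex hull contains $B_i$, so $\varphi-\ell\le S(u)$ on $B_i$.

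The affine function $\ell_i-\ell$ is thus at most $S(u)$ on $B_i$, and it is nonnegative at the centre $u_i$. By symmetry it is at least $-S(u)$ on $B_i$. Hence $\varphi-\ell_i\le2S(u)$ on $B_i$. If $B_i$ is not flat, we conclude that $S>\varepsilon/2$ throughout $B_i$.

For an $L$-Lipschitz function $f$ of one variable and $h>0$,
$$\int_a^b[f(s+h)+f(s-h)-2f(s)]\,ds=\Big(\int_b^{b+h}-\int_a^{a+h}\Big)[f(s)-f(s-h)]\,ds\le2Lh^2 .$$
Fubini's theorem gives $\int_PS\le c_2\delta^2$. The balls that are not flat therefore have total measure at most $2c_2\delta^2/\varepsilon=2c_2\varepsilon/H$. □

*Proof of Theorem 4.1.* Fix a positive integer $r$. Let $A$ be the set of $u\in E_r(t^\alpha)$ with $u+\varphi(u)e\in V\setminus V_{\rm lin}(t^\beta)$. By Lemma 2.4, it is enough to show that $\dim_HA\le s(m,\alpha,\beta)$. Put
$$t_k=2^{-k},\qquad H_k=t_k^\beta,\qquad R_k=t_k^{\beta-1},\qquad\varepsilon_k=r^{1/(1-\alpha)}H_k^{1/\gamma},\qquad\delta_k=\varepsilon_k/\sqrt{H_k}.$$
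For large $k$ we have $\varepsilon_k\le H_k\le1$. For these $k$, let $A^{(k)}$ be the set defined in Lemma 4.3 with $(\psi,\varepsilon,H)=(\psi_{R_k},\varepsilon_k,H_k)$.

Let $u\in A$. The quantity $rt^\alpha-R_kt$ is positive only for $t<(r/R_k)^{1/(1-\alpha)}$. Hence, for every $k$,
$$\varphi(u)-\psi_{R_k}(u)\le\sup_{t\ge0}\,(rt^\alpha-R_kt)\le r^{1/(1-\alpha)}R_k^{-\alpha/(1-\alpha)}=\varepsilon_k .$$

Take any support $\ell$ of $\varphi$ at $u$ and put $\Delta(t)=\max_{w\in Q}[\ell(w)-\Phi(w,t)]$. This function is nondecreasing. If $\Delta(t_k)\le2H_k$ for all large $k$, then $\Delta(t)\le4t^\beta$ for all small $t$, which is excluded by Lemma 2.4(ii). So, for infinitely many $k$,
$$\max_Q(\ell-\psi_{R_k})\ge\Delta(t_k)-R_kt_k\ge H_k .$$
Thus every point of $A$ lies in infinitely many of the sets $A^{(k)}$.

Let $s>s(m,\alpha,\beta)$. For the cover of $A^{(k)}$ given by Lemma 4.3, the sum of the $s$-th powers of the diameters is at most a constant times
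$$\frac{\varepsilon_k}{H_k}\,\delta_k^{\,s-n}=\text{const}\cdot H_k^{(1/\gamma-1)-(n-s)(1/\gamma-1/2)} .$$
By (4.1) the exponent is positive, so these numbers are summable in $k$. Since $A\subset\bigcup_{k\ge k_0}A^{(k)}$ for every large $k_0$, and $\delta_k\to0$, we get $\mathcal H^s(A)=0$. □

Letting $\beta\downarrow0$ and taking the union over rational $\alpha$, we obtain a bound for the total loss of order.

**Corollary 4.4.** *Under Assumption A, the set $\{\bar y\in V:\alpha(\bar y)>0,\ \beta(\bar y)=0\}$ has Hausdorff dimension at most $m-2$.*

At an individual point, the loss is limited if $\varphi$ has bounded curvature there.

**Proposition 4.5.** *Let Assumption A hold, $0<\alpha<1$ and $\bar y=u+\varphi(u)e\in V(t^\alpha)$. Suppose that a support $\ell$ of $\varphi$ at $u$ and a constant $M$ satisfy $\varphi(w)\le\ell(w)+M|w-u|^2$ for $w$ near $u$. Then $\bar y\in V_{\rm lin}(t^{\alpha/(2-\alpha)})$.*

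*Proof.* Let $u\in E_r(t^\alpha)$. For $w\in Q$ and small $\theta>0$, define $u'$ by $u=\theta w+(1-\theta)u'$. Then $|u'-u|\le2\theta\operatorname{diam}Q$. With $M'$ independent of $w$, $\theta$ and $t$,
$$\varphi(u)-r(\theta t)^\alpha\le\Phi(u,\theta t)\le\theta\Phi(w,t)+(1-\theta)\varphi(u')\le\theta\Phi(w,t)+\varphi(u)-\theta\ell(w)+M'\theta^2 .$$
Hence $\ell(w)-\Phi(w,t)\le r\theta^{\alpha-1}t^\alpha+M'\theta$. Take $\theta=t^{\alpha/(2-\alpha)}$ and apply Lemma 2.4(ii). □

The exponent in Proposition 4.5 cannot be raised, as the next example shows.

**Example 4.6.** Let $0<\alpha<1$ and $\beta=\alpha/(2-\alpha)$. Take $Y=\mathbb R^2$, $C=\mathbb R^2_+$, $e=(1,1)$, $Z=\mathbb R$, $D=\mathbb R_+$ and $X_1=[-\frac12,\frac12]\times[0,\frac12]\times[0,1]$. Put
$$h(x)=(x_1+x_2)^2-x_2^{1-\beta}x_3^\beta,\qquad F(x)=\{(h(x)+x_1,\ h(x)-x_1)\},\qquad G(x)=\{x_3\}.$$
The function $h$ is convex, so Assumption A holds. On $X_1$ we have $(x_1+x_2)^2+|x_1|\ge x_2^2$ and
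$$x_2^{1-\beta}x_3^\beta=(x_2^2)^{(1-\beta)/2}(x_3^\alpha)^{(1+\beta)/2}\le x_2^2+x_3^\alpha .$$
Thus $\xi(F(x))=h(x)+|x_1|\ge-x_3^\alpha$, and $0\in V(t^\alpha)$. With the complement $\mathbb R(1,-1)$, we have $0\le\varphi(w)\le w^2$ for $|w|\le\frac12$, so Proposition 4.5 applies at $0$.

Every weighted sum has the form $h(x)-px_1$. Taking $x_2=x_3=0$ in (2.2) forces $p=0$. Since $h(-\frac12,\frac12,t)=-2^{\beta-1}t^\beta$, we get $0\notin V_{\rm lin}(t^{\beta'})$ for every $\beta'>\beta$. For instance, when $\alpha=\frac12$, the best order for a weighted sum is $\frac13$.

## 5 Necessity of the Growth Condition and Sharpness of the Dimension Bound

One construction, with two choices of parameters, shows that neither Theorem 3.1 nor Theorem 4.1 can be improved.

**Theorem 5.1.** *Let $C$ be pointed, and let $\sigma,\tau\in\Sigma$ with $\sigma(t)/t\to+\infty$ as $t\downarrow0$. There is a problem (CVSO) satisfying Assumption A, with $X_1=[0,1]^m$, a single-valued continuous objective and the single constraint $x_m\le0$, such that:*

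(i) *every point of $F(X_0)$ is efficient and belongs to $V(\sigma)$;*

(ii) *$V(\sigma)\setminus V_{\rm lin}(\tau)$ contains a bi-Lipschitz image of $\Gamma\times[0,1]^{m-2}$, where $\Gamma\subset[0,1]$ is a Cantor set.*

*If $\sigma(t)=t^\alpha$ and $\tau(t)=t^\beta$ with $0<\beta<\alpha<1$, the problem can be chosen so that, in addition,*
$$\dim_H\big(V(t^\alpha)\setminus V_{\rm lin}(t^\beta)\big)=s(m,\alpha,\beta).$$

*Proof.* **Step 1: a Cantor set and a sequence of convex functions.** We use integers $q_k\ge2$ and positive numbers $\delta_k,r_k$ $(k\ge1)$, to be chosen in Steps 5 and 6. Put $\delta_0=1$, $r_0=0$ and
$$h_k=\delta_{k-1}/q_k,\qquad H_k=2^{-k}h_k^2,\qquad\varepsilon_k=2^{1-k}h_k\delta_k .$$
The parameters will satisfy $\delta_k\le h_k/8$ and $1\le r_1\le r_2\le\cdots\to+\infty$, as well as
$$0<t\le1\ \text{ and }\ \sigma(t)<r_kt\quad\Longrightarrow\quad\sigma(t)\ge\varepsilon_k,\tag{5.1}$$
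$$\tau(H_k/r_k)\le H_k/k.\tag{5.2}$$

Let $\Gamma_0=[0,1]$. Suppose that $\Gamma_{k-1}$ is a finite union of disjoint closed intervals of length $\delta_{k-1}$. Divide each of them into $q_k$ intervals of length $h_k$, called *$k$-cells*. From each $k$-cell $[a,a+h_k]$ keep the interval $[a+\delta_k,a+2\delta_k]$, and let $\Gamma_k$ be the union of the intervals kept. Then $\Gamma=\bigcap_k\Gamma_k$ is a Cantor set.

Define $g_k$ on $[0,1]$ by
$$g_k(s)=2^{-k}(s-a)(a+h_k-s)\quad\text{on each $k$-cell }[a,a+h_k],$$
and by $g_k=0$ elsewhere. Put
$$f_k(s)=s^2+\sum_{j=1}^kg_j(s)\quad(k\ge0),\qquad f=\lim_kf_k .$$

The function $g_k(s)+2^{-k}s^2$ is convex: it is affine on each $k$-cell, it equals $2^{-k}s^2$ off the cells, and its derivative jumps upwards at their endpoints. Since $\sum_{j\le k}2^{-j}<1$, every $f_k$ is convex. Also $g_k$ is $2^{-k}h_k$-Lipschitz, so $f_k$ and $f$ are $3$-Lipschitz.

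We have $0\le g_k\le H_k/4$ everywhere and $g_k\le\varepsilon_k$ on $\Gamma$. Each of the sequences $H_k$ and $\varepsilon_k$ at least halves at every step. Hence
$$0\le f-f_{k-1}\le H_k/2\ \text{ on }[0,1],\qquad f-f_{k-1}\le2\varepsilon_k\ \text{ on }\Gamma.\tag{5.3}$$

**Step 2: the problem.** For $s,t\in[0,1]$, let
$$\Psi(s,t)=\sup_{k\ge0}\,[f_k(s)-r_kt].$$
This function is jointly convex and $3$-Lipschitz in $s$, and $\Psi(s,0)=f(s)$. It is continuous, because the maxima over $k\le N$ converge to it uniformly by (5.3) and the monotonicity of $r_k$.

As $C$ is pointed, some linear functional is positive on $C\setminus\{0\}$. Take its kernel as the complement of $\mathbb Re$. The function $\xi$ is positive at every nonzero point of this kernel. We can therefore identify the kernel with $\mathbb R^n$ in such a way that $\xi(w)\ge4|w|$ on it.

Let $X=\mathbb R^n\times\mathbb R$, $X_1=[0,1]^n\times[0,1]$, $Z=\mathbb R$, $D=\mathbb R_+$ and
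$$F(u,t)=u+\Psi(u_1,t)e,\qquad G(u,t)=t,$$
where singletons are identified with their elements. Assumption A holds and $\rho(u,t)=t$. Moreover,
$$\xi\big(F(w,t)-F(u,0)\big)=\xi(w-u)+\Psi(w_1,t)-f(u_1)\ge|w-u|+\Psi(u_1,t)-f(u_1).\tag{5.4}$$

**Step 3: proof of (i).** With $t=0$, (5.4) shows that every point $F(u,0)$ is efficient. By (5.4), it remains to bound $f(s)-\Psi(s,t)$, for each fixed $s\in[0,1]$, by a multiple of $\sigma(t)$ on $(0,1]$.

If $s\notin\Gamma$, then $f(s)=f_k(s)$ for some $k$, and $f(s)-\Psi(s,t)\le r_kt$. This suffices, since $\inf_{0<t\le1}\sigma(t)/t>0$.

If $s\in\Gamma$ and $0<t\le1$, let $k\ge1$ be the least index with $\sigma(t)<r_kt$. Then $r_{k-1}t\le\sigma(t)$. By (5.1) and (5.3),
$$f(s)-\Psi(s,t)\le f(s)-f_{k-1}(s)+r_{k-1}t\le2\varepsilon_k+\sigma(t)\le3\sigma(t).$$

**Step 4: proof of (ii).** The map $u\mapsto F(u,0)$ is bi-Lipschitz. We show that $F(u,0)\notin V_{\rm lin}(\tau)$ whenever $s:=u_1\in\Gamma$.

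Suppose that (2.2) holds at this point with $\tau$ in place of $\sigma$. Apply it to the points $(s',u_2,\dots,u_n,t)\in X_1$. Since $\lambda(e)=1$, we obtain an affine function $\ell(s')=f(s)+p(s'-s)$ such that
$$\ell(s')\le\Psi(s',t)+r\tau(t),\qquad\forall s',t\in[0,1].\tag{5.5}$$
Taking $t=0$ shows that $p$ lies between the one-sided derivatives of $f$ at $s$.

Fix $k\ge1$, and let $[a,a+h_k]$ be the $k$-cell containing $s$ in its interior. This cell lies in a $j$-cell for each $j\le k$. Hence $f_k$ is a quadratic polynomial on it, with leading coefficient $2^{-k}$. The Lipschitz constant of $f-f_k$ is at most $2^{-k}h_{k+1}\le2^{-k}h_k/8$, so
$$|p-f_k'(s)|\le2^{-k}h_k/8 .$$
Take $s'=a+h_k/4$. Then $0\le s'-s\le h_k/4$ and $g_k(s')=3H_k/16$. It follows that
$$\begin{aligned}\ell(s')&\ge f_k(s)+f_k'(s)(s'-s)-\frac{H_k}{32}\\&\ge f_k(s')-\frac{H_k}{16}-\frac{H_k}{32}=f_{k-1}(s')+\frac{3H_k}{32}.\end{aligned}\tag{5.6}$$

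Now take $t=H_k/r_k\le1$. For $j<k$ we have $f_j-r_jt\le f_{k-1}$. For $j\ge k$, (5.3) gives $f_j-r_jt\le f-H_k\le f_{k-1}$. Thus $\Psi(s',t)\le f_{k-1}(s')$. Together with (5.2), (5.5) and (5.6), this yields
$$\frac{3H_k}{32}\le\frac{rH_k}{k},$$
which is false for large $k$.

**Step 5: parameters for general $\sigma$ and $\tau$.** At stage $k$, take $q_k=2$. This determines $h_k$ and $H_k$. Since $\tau(t)\to0$ as $t\downarrow0$, we can choose $r_k\ge r_{k-1}+1$ so that (5.2) holds.

Since $\sigma(t)/t\to+\infty$, the numbers $t>0$ with $\sigma(t)<r_kt$ are bounded below by some $t_k^*>0$. Choose $\delta_k\le h_k/8$ so small that $\varepsilon_k\le\sigma(t_k^*)$. Then (5.1) holds. This proves the first assertion of the theorem.

**Step 6: parameters for powers.** Let $\sigma(t)=t^\alpha$ and $\tau(t)=t^\beta$. At stage $k$, choose $q_k\geq 2$ so large that
$$\log(1/h_k)\ge k\big(k+\log(1/\delta_{k-1})\big),\tag{5.7}$$
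and put
$$r_k=k^{1/\beta}H_k^{1-1/\beta},\qquad\delta_k=\min\Big\{\frac{h_k}8,\ \frac{2^{k-1}}{h_k}\,r_k^{-\alpha/(1-\alpha)}\Big\}.$$
Then $r_k\ge1$ increases to $+\infty$, and (5.2) holds with equality. If $t^\alpha<r_kt$, then $t^\alpha>r_k^{-\alpha/(1-\alpha)}\ge\varepsilon_k$, which is (5.1).

By (5.7), $H_k=h_k^{2+o(1)}$ and $r_k^{-\alpha/(1-\alpha)}=h_k^{2/\gamma+o(1)}$. Since $2/\gamma-1>1$, we obtain
$$q_k=h_k^{-1+o(1)},\qquad\delta_k=h_k^{2/\gamma-1+o(1)}.\tag{5.8}$$

We use the following estimate [5, Example 4.6]. Suppose that, in a nested construction in $[0,1]$, each interval of level $k-1$ contains at least $q_k\ge2$ intervals of level $k$, separated by gaps of length at least $\eta_k$, where $0<\eta_{k+1}<\eta_k$. Then the limit set has Hausdorff dimension at least
$$\liminf_{k\to\infty}\frac{\log(q_1\cdots q_{k-1})}{-\log(q_k\eta_k)} .$$
Here we may take $\eta_k=h_k/2$, so that $q_k\eta_k=\delta_{k-1}/2$. By (5.8),
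$$\dim_H\Gamma\ge\lim_{k\to\infty}\frac{\log q_{k-1}}{\log(2/\delta_{k-1})}=\frac{\gamma}{2-\gamma}.$$
The product inequality $\dim_H(A\times B)\ge\dim_HA+\dim_HB$ for Borel sets [5, Chapter 7], together with (ii) and (4.1), gives
$$\dim_H\big(V(t^\alpha)\setminus V_{\rm lin}(t^\beta)\big)\ge m-2+\frac\gamma{2-\gamma}=s(m,\alpha,\beta).$$
The reverse inequality is Theorem 4.1. □

Theorems 3.1 and 5.1 identify the penalty terms for which the conclusion of [8, Theorem 5.11] is valid for bounded convex problems.

**Corollary 5.2.** *Let $C$ be pointed and $\sigma\in\Sigma$. The following statements are equivalent.*

(i) $\liminf_{t\downarrow0}\sigma(t)/t<+\infty$.

(ii) *$V(\sigma)=V_{\rm lin}(\sigma)$ for every problem satisfying Assumption A.*

(iii) *There exists $\tau\in\Sigma$ such that $V(\sigma)\subset V_{\rm lin}(\tau)$ for every problem satisfying Assumption A.*

**Remark 5.3.** (i) By Lemma 2.3(i), no weighted sum has even a locally exact $\tau$-penalty at the points found in Theorem 5.1(ii).

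(ii) Take $\sigma(t)=\sqrt t$ and $\tau(t)=1/\log(2+1/t)$, with $\tau(0)=0$. Then $V_{\rm lin}(t^\beta)\subset V_{\rm lin}(\tau)$ for all $\beta>0$. Theorem 5.1 therefore shows that, for pointed $C$, the bound $m-2$ in Corollary 4.4 is also attained.

(iii) For $C=\mathbb R^m_+$, the problems of Theorem 5.1 are ordinary multiobjective programs with $m$ continuous convex objectives. With two objectives, for example, such a program can be calm of order $\frac12$ at every efficient point, while the efficient points at which no weighted sum has an exact penalty of order $\frac13$ form a set of dimension $\frac13$. By Theorem 4.1, no larger dimension is possible under Assumption A.
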